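\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\B}{\mathcal B}

\title{Sharp Rotation Bounds in Every Dimension, with an Application to Autoencoders Using the Same Forward Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve Fritz John's rotation problem in every dimension. If an $L$-bi-Lipschitz homeomorphism of $\R^n$ is a rigid motion inside the sphere of radius $a$ and another outside the concentric sphere of radius $b$, then the two motions differ in angle by at most $(L-L^{-1})\log(b/a)$. Logarithmic spirals attain this bound for every $L$ and every $n\ge2$. The sharp bound was previously known in the plane. More generally, for arbitrary lower and upper stretching bounds, we find all possible images of a point under a map that fixes a ball pointwise, and show that radial maps attain them all. We apply the rotation bound to autoencoders that encode and decode with one orientation-preserving nonexpansive map having lower stretching bound $m<1$. For equal odd observed and hidden dimensions, and at every fixed depth, the least hidden offset that permits exact reconstruction of the unit ball is $\exp\bigl(\pi\sqrt m/(2-2m)\bigr)$, up to factors independent of $m$.
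\end{abstract}

\section{Introduction}

A dynamical system autoencoder \cite{he2024} runs one map twice and erases the observed coordinates between the two passes. Medina and Lam \cite{medina2026} showed that this reuse has a price when the observed and hidden dimensions are equal and odd: an orientation-preserving near-isometry cannot reconstruct every input. They also found a way around the obstruction on bounded data. Their map is one rigid motion on a ball, where it encodes, and another outside a much larger ball, where it decodes. In between, it turns each sphere through a slowly varying angle. The ratio of the two radii grows exponentially as the permitted distortion tends to zero.

Whether a better map could avoid this expense is a question of geometry: how far can a map turn across a shell $a\le\|u\|\le b$ if it changes distances by at most a factor $L$? This is the rotation problem of John \cite{john1961}. Turning each sphere rigidly is the obvious candidate. In three or more dimensions, however, a competitor can bend the plane of rotation into the remaining directions, and no winding number records how far it has turned.

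For $L$ near one, John bounded the angle by a constant multiple of $(L-1)(1+\log(b/a))$. Freedman and He \cite{freedman1988} studied the related problem of factoring a spiral. Gutlyanski\u{\i} and Martio \cite{gm2001} proved that the logarithmic spiral is extremal in the plane, and also obtained a counterpart in space of the factoring theorem. The planar theory now includes annuli of different moduli \cite{bfp2011}, pointwise and multifractal bounds \cite{aips2015}, stability \cite{bbm2025}, and hyperbolic annuli \cite{platis2026}. These sharp planar results use quasiconformal methods. In higher dimensions, Damelin and Fefferman \cite[Sec.~3.2 and Lemma~5.6]{df2014} use radial rotations, called slow twists, to extend near-isometries, without optimal constants. We know of no earlier sharp solution of the bi-Lipschitz problem for $n\ge3$.

Our mechanism is a maximum principle for the angle between a point and its image. We move whichever of the two is closer to the origin inward and away from the other. The Lipschitz bound for the map, or for its inverse, limits how well the other point can follow. The argument resembles the use of barriers in pursuit games \cite{isaacs1965} and needs no differentiability. It yields a monotone quantity for every bi-Lipschitz homeomorphism (Theorem~\ref{monotone}). As a consequence, two rotations can be joined across the shell precisely when the largest angle $\vartheta$ between them satisfies
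\[
 \vartheta\le\Bigl(L-\frac1L\Bigr)\log\frac ba .
\]
Theorem~\ref{john} proves this and shows that translations do not help. Proposition~\ref{unique} treats equality.

The principle also distinguishes a lower stretching bound $m$ from an upper bound $M$, whereas quasiconformal distortion sees only their ratio. Theorem~\ref{region} gives the exact set of possible images of a point when a ball is fixed pointwise. It also solves the shell problem when the outer motion changes scale. Radial maps are again optimal, but in general they are no longer logarithmic spirals. This result appears to be new even for $n=2$.

Finally, we return to autoencoders. For nonexpansive maps, with no assumption of rigidity or smoothness, Theorem~\ref{offset} determines the least hidden offset needed to reconstruct a ball, up to factors depending only on dimension and depth. The matching construction has roots at every prescribed depth, which the ball construction of \cite{medina2026} does not supply.

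\section{The optimal rotation angle}

Let $n\ge2$. Vector norms are Euclidean and matrix norms are operator norms. For $0<m\le M$, let $\B(m,M)$ consist of the homeomorphisms $G$ of $\R^n$ with
\begin{equation}\label{bounds}
 m\|u-v\|\le\|G(u)-G(v)\|\le M\|u-v\|\qquad\text{for all }u,v.
\end{equation}
This class contains every $C^1$ diffeomorphism of $\R^n$ whose Jacobian singular values lie in $[m,M]$. If a homeomorphism maps finitely many spheres onto spheres and satisfies \eqref{bounds} locally off those spheres, then it belongs to $\B(m,M)$. Both facts follow by estimating the map and its inverse along segments. For $L>1$, put
\[
 \B_L=\B(L^{-1},L),\qquad \gamma=L-L^{-1}.
\]
Write $\angle(u,v)\in[0,\pi]$ for the angle between nonzero vectors. For $A\in\mathrm O(n)$, set
\[
 \vartheta(A)=\max_{u\ne0}\angle(u,Au),\qquad
 \Pi_A=\ker\bigl(A+A^\top-2\cos\vartheta(A)\,I\bigr).
\]
Thus $\Pi_A$ is the nonzero invariant subspace on which the maximum is attained. Every $A\in\SO(n)$ equals $e^{\vartheta(A)J}$ for a skew-symmetric $J$ with $\|J\|\le1$.

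A \emph{radial map} has the form
\begin{equation}\label{radial}
 S(u)=\rho(r)\,e^{\theta(r)J}\frac ur,\qquad r=\|u\|,\quad J^\top=-J,\quad\|J\|\le1.
\end{equation}
Here $\rho$ is an increasing homeomorphism of $[0,\infty)$, both $\rho$ and $\theta$ are continuous and are $C^1$ off a finite set, and $S$ is linear near zero. We call $(\rho,\theta)$ the profile.

\begin{lemma}\label{profile}
If the singular values of
\[
 N=\begin{pmatrix}\rho'&0\\ \rho\theta'&\rho/r\end{pmatrix}
\]
lie in $[m,M]$ for all but finitely many $r$, then \eqref{radial} belongs to $\B(m,M)$ for every admissible $J$.
\end{lemma}
\begin{proof}
Put $w=u/r$. The matrix $e^{-\theta J}DS(u)$ sends $w$ to $\rho'w+\rho\theta'Jw$ and multiplies $w^\perp$ by $\rho/r$. Since $Jw\perp w$, two of its singular values are those of $N$ with the lower-left entry multiplied by $\|Jw\|\le1$. This change preserves the product of the singular values and does not increase the sum of their squares, so they remain in $[m,M]$. The others equal $\rho/r$, which is the norm of a column of $N$.
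\end{proof}

For $\rho=r$ and $|\theta'|=\gamma/r$, the singular values of $N$ are $L$ and $L^{-1}$. This is the logarithmic spiral.

The angle is not differentiable at $0$ and $\pi$. Call $\chi\in C^1[0,\pi]$ a \emph{cutoff} if $\chi(0)=0$, $0\le\chi'\le1$, and $\chi$ is constant near each endpoint. Then $\chi(\angle(u,v))$ is $C^1$ for $u,v\ne0$. Cutoffs approximate the identity of $[0,\pi]$ uniformly.

\begin{lemma}\label{move}
Let $T:\R^n\to\R^n$ be $M$-Lipschitz with $T(0)=0$, and suppose that $r=\|u\|$ and $s=\|T(u)\|$ are positive. Let $\alpha$ and $\beta$ be $C^1$ near $r$ and $s$, respectively, with
\begin{equation}\label{slope}
 \alpha'(r)>0,\qquad
 \alpha'(r)^2+r^{-2}>M^2\bigl(\beta'(s)^2+s^{-2}\bigr).
\end{equation}
For a cutoff $\chi$, put
\[
 \Phi(w)=\chi\bigl(\angle(w,T(w))\bigr)-\alpha(\|w\|)+\beta(\|T(w)\|).
\]
Then there are points $w$ arbitrarily close to $u$ with $\|w\|<r$ and $\Phi(w)>\Phi(u)$.
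\end{lemma}
\begin{proof}
Let $p$ and $q$ be the gradients of $\chi(\angle(u,v))-\alpha(\|u\|)+\beta(\|v\|)$ in $u$ and $v$, evaluated at $v=T(u)$. Put $\lambda=\chi'(\angle(u,v))\in[0,1]$. The angular and radial parts of each gradient are orthogonal, so
\[
 \|p\|^2=\alpha'(r)^2+\lambda^2r^{-2},\qquad
 \|q\|^2=\beta'(s)^2+\lambda^2s^{-2}.
\]
Since $s\le Mr$, the quantity $\|p\|^2-M^2\|q\|^2$ is nonincreasing in $\lambda^2$. It is positive at $\lambda=1$ by \eqref{slope}, hence $\|p\|>M\|q\|$. For $t\downarrow0$, the bound $\|T(u+tp)-T(u)\|\le Mt\|p\|$ gives
\[
 \Phi(u+tp)\ge\Phi(u)+t\|p\|\bigl(\|p\|-M\|q\|\bigr)-o(t).
\]
Finally, $\langle p,u\rangle=-r\alpha'(r)<0$, so $\|u+tp\|<r$ for small $t>0$.
\end{proof}

\begin{theorem}\label{monotone}
Let $G\in\B_L$ with $G(0)=0$. For $u\ne0$, put
\[
 \ell(u)=\min\{\|u\|,\|G(u)\|\},\qquad
 \omega(u)=\angle(u,G(u))+\frac1L\left|\log\frac{\|G(u)\|}{\|u\|}\right|.
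\]
Then the function
\[
 t\longmapsto\max_{\ell(u)=t}\omega(u)-\gamma\log t
\]
is nonincreasing on $(0,\infty)$.
\end{theorem}
\begin{proof}
Fix $0<a<b$, a cutoff $\chi$, and $\varepsilon>0$. Write $r=\|u\|$, $s=\|G(u)\|$, and $\psi=\angle(u,G(u))$. Define
\[
\begin{aligned}
 \Phi_1&=\chi(\psi)-L\log r-\varepsilon r+L^{-1}\log s,\\
 \Phi_2&=\chi(\psi)-L\log s-\varepsilon s+L^{-1}\log r.
\end{aligned}
\]
We have $\Phi_1\ge\Phi_2$ exactly when $r\le s$. Hence
\[
 \Phi:=\max\{\Phi_1,\Phi_2\}
 =\chi(\psi)+L^{-1}|\log(s/r)|-\gamma\log\ell-\varepsilon\ell.
\]
Let $u$ maximize $\Phi$ on the compact set $\{a\le\ell\le b\}$, and suppose $\ell(u)>a$. Replacing $(G,u)$ by $(G^{-1},G(u))$ if necessary, we may assume $r\le s$. With $\alpha(t)=L\log t+\varepsilon t$ and $\beta(t)=L^{-1}\log t$,
\[
 \alpha'(r)^2+r^{-2}>\frac{L^2+1}{r^2}\ge\frac{L^2+1}{s^2}
 =L^2\bigl(\beta'(s)^2+s^{-2}\bigr).
\]
Lemma~\ref{move} gives a point $w$ with $a<\ell(w)\le\|w\|<r\le b$ and
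\[
 \Phi(w)\ge\Phi_1(w)>\Phi_1(u)=\Phi(u),
\]
a contradiction. Therefore $\max_{\ell=b}\Phi\le\max_{\ell=a}\Phi$. Let $\varepsilon\downarrow0$ and let $\chi$ tend to the identity.
\end{proof}

Suppose $G\in\B_L$ is the identity on $\|u\|\le a$. Then $G$ preserves the exterior of this ball, so $\{\ell=a\}$ is its boundary, where $\omega=0$. Theorem~\ref{monotone} gives the pointwise bound
\begin{equation}\label{pointwise}
 \angle(u,G(u))\le\omega(u)\le\gamma\log\frac{\ell(u)}a\le\gamma\log\frac{\|u\|}a
 \qquad\text{for }\|u\|\ge a.
\end{equation}

\begin{theorem}\label{john}
Let $0<a<b$, $A_0,A_1\in\mathrm O(n)$, and $z_0,z_1\in\R^n$. If $G\in\B_L$ satisfies
\[
 G(u)=A_0u+z_0\quad(\|u\|\le a),\qquad
 G(u)=A_1u+z_1\quad(\|u\|\ge b),
\]
then
\begin{equation}\label{sharp}
 \vartheta(A_0^{-1}A_1)\le\Bigl(L-\frac1L\Bigr)\log\frac ba.
\end{equation}
Conversely, if $A_0^{-1}A_1\in\SO(n)$ satisfies \eqref{sharp} and $z_0=z_1$, then such a map exists. It can be chosen to be a smooth diffeomorphism when the inequality is strict.
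\end{theorem}
\begin{proof}
After composing with a rigid motion, assume $A_0=I$ and $z_0=0$. Write $A=A_1$, $z=z_1$, and $\vartheta=\vartheta(A)$. Let $U$ be the orthogonal matrix equal to $A$ on $\Pi_A$ and to $-I$ on $\Pi_A^\perp$. Then $\langle u,Uu\rangle\le\|u\|^2\cos\vartheta$, so $\angle(u,Uu)\ge\vartheta$ for every $u\ne0$. By \eqref{pointwise}, it suffices to solve
\[
 Au+z=\lambda Uu,\qquad\|u\|=b,\quad\lambda\ge1.
\]
For $\lambda>1$, the vector $u_\lambda=(\lambda U-A)^{-1}z$ is continuous in $\lambda$ and tends to zero as $\lambda\to\infty$. If its norm ever equals $b$, we are done. Otherwise its norm stays below $b$, and a limit point as $\lambda\downarrow1$ solves $(U-A)u=z$ with $\|u\|\le b$. Adding a suitable vector of $\Pi_A\subset\ker(U-A)$ makes the norm equal to $b$.

For the converse, write $A=e^{\vartheta J}$ and use
\begin{equation}\label{spiral}
 S(u)=\exp\left(\vartheta\,\frac{\log(\|u\|/a)}{\log(b/a)}\,J\right)u
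 \qquad\text{for }a\le\|u\|\le b.
\end{equation}
Lemma~\ref{profile} applies. If \eqref{sharp} is strict, the angle can instead be chosen smooth on $(0,\infty)$ with $|r\theta'(r)|\le\gamma$.
\end{proof}

The theorem also applies to a homeomorphism of the closed shell onto itself that is locally $L$-bi-Lipschitz and has orthogonal boundary values, since such a map extends to an element of $\B_L$. The bound concerns boundary values only. We make no claim about the optimum within a prescribed homotopy class.

\begin{proposition}\label{unique}
Let $G\in\B_L$ equal the identity on $\|u\|\le a$ and $A\in\SO(n)$ on $\|u\|\ge b$, where $\vartheta(A)=\gamma\log(b/a)<\pi$. Then $G$ agrees with \eqref{spiral} at every point of the shell in $\Pi_A$. In particular, if $A$ turns every vector through the same angle, the spiral is the only such map.
\end{proposition}
\begin{proof}
For $r=\|u\|$, $s=\|v\|$, and $0<\angle(u,v)<\pi$, put
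\[
 \Psi(u,v)=\angle(u,v)-L\log(r/a)+L^{-1}\log(s/a).
\]
Its gradients $p$ and $q$ in $u$ and $v$ satisfy $r\|p\|=Ls\|q\|=\sqrt{L^2+1}$. For $v=G(u)$ and $r>a$, \eqref{pointwise} gives $\Psi\le0$ and $\Psi+(L+L^{-1})\log(r/s)\le0$. Since $r/s\le L$, it follows that
\[
 r/s-1\le L\max\{\log(r/s),0\}\le-L\Psi.
\]
Choose $u(0)\in\Pi_A$ with norm $b$. By Peano's theorem, solve $\dot u=p(u,G(u))$ for as long as $r>a$ and the angle lies in $(0,\pi)$. Put $v=G(u)$ and $\phi=\Psi(u,v)$, so that $\phi(0)=0$. These functions are locally Lipschitz in time, with $\|\dot v\|\le L\|p\|$. Almost everywhere,
\[
 \dot\phi=\|p\|^2+\langle q,\dot v\rangle\ge\|p\|^2(1-r/s)\ge L\|p\|^2\phi.
\]
Gr\"onwall's inequality gives $\phi\ge0$, hence $\phi\equiv0$. Both inequalities in the last display are therefore equalities. They force $r=s$ and $\dot v=-L^2q$.

Thus $(u,v)$ solves the smooth system $\dot u=p$, $\dot v=-L^2q$, with initial value $(u(0),Au(0))$. Its solution does not depend on $G$, so $G=S$ along the curve $u$. On this curve $\dot r=-L/r$ and $\angle(u,v)=\gamma\log(r/a)$, so the curve continues to the inner sphere. It stays in the invariant plane spanned by $u(0)$ and $Au(0)$. Rotating $u(0)$ in that plane rotates the curve, and the resulting curves cover the open annulus in that plane. Such planes cover $\Pi_A$.
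\end{proof}

\section{General stretching bounds}

In this section $0<m\le1\le M$ and $m<M$, and all maps are the identity on the closed unit ball. For $r\ge1$, put
\[
 \mu(r)=\sqrt{1+mM(r^2-1)},\qquad
 k(r)=\sqrt{\frac{\mu(r)^2-m^2r^2}{M^2-m^2}}.
\]
The function $k$ is strictly increasing and unbounded. For $r>1$,
\begin{equation}\label{identity}
 0<k<r,\qquad \mu^2-M^2k^2=m^2(r^2-k^2).
\end{equation}
For $0<\kappa\le\infty$, let $k_\kappa=\min\{k,\kappa\}$ and define
\[
\begin{gathered}
 \alpha_\kappa(r)=\int_1^r\sqrt{\frac1{k_\kappa(t)^2}-\frac1{t^2}}\,dt,\qquad
 \beta_\kappa(s)=\int_1^s\sqrt{\frac1{M^2k_\kappa(\mu^{-1}(t))^2}-\frac1{t^2}}\,dt,\\
 W_\kappa(r,s)=\alpha_\kappa(r)-\beta_\kappa(s).
\end{gathered}
\]
The radicands are positive for $t>1$ by \eqref{identity}. The integrals converge because $k(t)^2\ge m(t^2-1)/(M+m)$. A star denotes the same construction for the bounds $(1/M,1/m)$ of the inverse map. In particular, $\mu^*=\mu^{-1}$. Set
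\[
 W(r,s)=\begin{cases}
 \inf_\kappa W_\kappa(r,s),&s\ge\mu(r),\\
 \inf_\kappa W^*_\kappa(s,r),&s\le\mu(r).
 \end{cases}
\]
The proof below shows that the two definitions agree when $s=\mu(r)$.

\begin{theorem}\label{region}
Let $u,v\in\R^n$ with $r=\|u\|>1$ and $s=\|v\|$. There is a map $G\in\B(m,M)$ equal to the identity on the unit ball with $G(u)=v$ if and only if
\begin{equation}\label{criterion}
 m(r-1)\le s-1\le M(r-1)\qquad\text{and}\qquad\angle(u,v)\le W(r,s).
\end{equation}
For $b>1$, $\nu>0$, and $A\in\SO(n)$, there is a map in $\B(m,M)$ equal to the identity on the unit ball and to $\nu A$ on $\|u\|\ge b$ if and only if
\[
 m(b-1)\le\nu b-1\le M(b-1)\qquad\text{and}\qquad\vartheta(A)\le W(b,\nu b).
\]
In both cases the map can be chosen radial.
\end{theorem}
\begin{proof}
We first construct the extremal profiles. Let $r_\kappa=\inf\{r\ge1\mid k(r)\ge\kappa\}$, with $r_\infty=\infty$. Put $\rho_\kappa=\mu$ for $1\le r\le r_\kappa$. For $r\ge r_\kappa$, define $\rho_\kappa$ by
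\[
 \sqrt{\rho_\kappa(r)^2/M^2-\kappa^2}=\sqrt{r^2-\kappa^2}-\delta_\kappa,
\]
where the constant $\delta_\kappa$ makes $\rho_\kappa$ continuous. Set
\[
 \theta_\kappa(r)=W_\kappa(r,\rho_\kappa(r)),\qquad
 \xi=\sqrt{r^2-k_\kappa^2},\qquad
 \zeta=\sqrt{\rho_\kappa^2/M^2-k_\kappa^2},
\]
with $k_\kappa$ and $\rho_\kappa$ evaluated at $r$. For $r>1$ and $r\ne r_\kappa$,
\begin{equation}\label{ode}
 \frac mM\,\xi\le\zeta\le\xi,\qquad
 \rho_\kappa\rho_\kappa'=M^2r\,\frac\zeta\xi.
\end{equation}
Indeed, for $r<r_\kappa$, \eqref{identity} gives $\zeta=m\xi/M$, and $\mu\mu'=mMr$. At $r_\kappa$, the numbers $\xi^2$ and $\zeta^2$ arise by adding $k^2-\kappa^2\ge0$ to $r^2-k^2$ and to $(m/M)^2(r^2-k^2)$, so the inequalities hold there. Beyond $r_\kappa$, both $\xi$ and $\zeta$ increase by the same amount. This preserves the inequalities, and $\zeta'=\xi'$ is the differential equation.

Since $k_\kappa(\mu^{-1}(\rho_\kappa(r)))=k_\kappa(r)$, we have
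\begin{equation}\label{derivatives}
 \alpha_\kappa'(r)=\frac\xi{k_\kappa r},\qquad
 \beta_\kappa'(\rho_\kappa)=\frac\zeta{k_\kappa\rho_\kappa},\qquad
 \theta_\kappa'=\frac{k_\kappa r}\xi\left(\frac{M^2}{\rho_\kappa^2}-\frac1{r^2}\right)\ge0.
\end{equation}
Let $N_\kappa$ be the matrix of Lemma~\ref{profile} for $(\rho_\kappa,\theta_\kappa)$. Consider the unit vectors $w_1=(\xi,k_\kappa)/r$ and $w_2=M(\zeta,k_\kappa)/\rho_\kappa$. The identity $\theta_\kappa'+\rho_\kappa'\beta_\kappa'(\rho_\kappa)=\alpha_\kappa'$ gives $N_\kappa^\top w_2=Mw_1$. Thus $N_\kappa w_1-Mw_2$ is orthogonal to $w_2$. Its first coordinate vanishes by \eqref{ode}, and $k_\kappa>0$, so it is zero. The singular values of $N_\kappa$ are therefore
\[
 M\qquad\text{and}\qquad\frac{\det N_\kappa}M=M\frac\zeta\xi\in[m,M].
\]
Extended by $(r,0)$ on $[0,1]$, each profile satisfies the hypothesis of Lemma~\ref{profile}.

We need two further facts:
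\begin{equation}\label{matching}
 \theta_\infty^*(\mu(r))=\theta_\infty(r),\qquad
 W_\kappa(r,\mu(r))\ge\theta_\infty(r).
\end{equation}
The singular values of $N_\infty$ are exactly $m$ and $M$. Hence the profiles $(\mu^{-1},\theta_\infty\circ\mu^{-1})$ and $(\mu^{-1},\theta^*_\infty)$ both have singular values $1/M$ and $1/m$. The sum of their squares determines the nonnegative derivative of the angle, proving the first fact. For the second, the vector $q=(\beta_\kappa'(\mu),1/\mu)$ has norm $1/(Mk_\kappa)$. Thus
\[
 N_\infty^\top q=\bigl(\mu'\beta_\kappa'(\mu)+\theta_\infty',\,1/r\bigr)
\]
has norm at most $1/k_\kappa$. Its first coordinate is then at most $\alpha_\kappa'$, and integration proves the claim. In particular, both definitions of $W(r,\mu(r))$ give $\theta_\infty(r)$.

For necessity, let $G\in\B(m,M)$ fix the unit ball pointwise. It changes the distance to that ball by a factor in $[m,M]$, which is the first condition in \eqref{criterion}. Regard $r=\|u\|$, $s=\|G(u)\|$, and $\psi=\angle(u,G(u))$ as functions on $\|u\|\ge1$. Since $k_\kappa$ is nondecreasing, whenever $r>1$ and $s\ge\mu(r)$ we have
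\begin{equation}\label{barrier}
 \alpha_\kappa'(r)^2+r^{-2}=\frac1{k_\kappa(r)^2}
 \ge\frac1{k_\kappa(\mu^{-1}(s))^2}=M^2\bigl(\beta_\kappa'(s)^2+s^{-2}\bigr).
\end{equation}
Fix a cutoff $\chi$, $\varepsilon>0$, and $r_0>1$. Put
\[
 \Phi_1=\chi(\psi)-W_\infty(r,s)-\varepsilon r,\qquad
 \Phi_2=\chi(\psi)-W_\infty^*(s,r)-\varepsilon\mu^{-1}(s).
\]
Their difference is increasing in $s$ and vanishes at $s=\mu(r)$ by \eqref{matching}. Maximize $\max\{\Phi_1,\Phi_2\}$ on the compact set $1\le\min\{r,\mu^{-1}(s)\}\le r_0$, and suppose a maximum point is off the unit sphere. If $s\ge\mu(r)$ there, then $\Phi_1$ is the larger function and $r\le r_0$. Lemma~\ref{move} and \eqref{barrier} increase $\Phi_1$ while decreasing $r$, a contradiction; the term $\varepsilon r$ makes \eqref{slope} strict. If $s\le\mu(r)$, the same argument applies to $G^{-1}$ and $\Phi_2$, using the starred form of \eqref{barrier}. The maximum is therefore attained on the unit sphere, where it equals $-\varepsilon$. Removing $\varepsilon$ and the cutoff gives
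\begin{equation}\label{interface}
 \psi\le\theta_\infty(r)\qquad\text{whenever }s=\mu(r).
\end{equation}
Now fix $\kappa$ and maximize $\chi(\psi)-W_\kappa(r,s)-\varepsilon r$ on the compact set where $1\le r\le r_0$ and $s\ge\mu(r)$. Lemma~\ref{move} and \eqref{barrier} exclude a maximum with $s>\mu(r)$. Where $s=\mu(r)$, the function is negative by \eqref{matching} and \eqref{interface}. Hence $\psi\le W_\kappa(r,s)$ whenever $s\ge\mu(r)$. Applying this to $G$ and $G^{-1}$ proves \eqref{criterion}. For the shell problem, take $u\in\Pi_A$ with norm $b$.

For sufficiency, inversion allows us to assume $s\ge\mu(r)$. For fixed $r>1$, the number $\rho_\kappa(r)$ is continuous in $\kappa$ and equals $\mu(r)$ for $\kappa\ge k(r)$. As $\kappa\downarrow0$, we have $r_\kappa\to1$ and $\delta_\kappa\to1-1/M$, so $\rho_\kappa(r)\to1+M(r-1)$. If $s<1+M(r-1)$, some $\kappa$ therefore satisfies
\[
 \rho_\kappa(r)=s,\qquad\theta_\kappa(r)=W_\kappa(r,s)\ge W(r,s).
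\]
If $s=1+M(r-1)$, then $s\ge\rho_\kappa(r)$ and $W(r,s)\le\theta_\kappa(r)$ for every $\kappa$. The right side tends to zero as $\kappa\downarrow0$, by \eqref{derivatives}, the bound $\theta_\kappa'\le M$, and dominated convergence. In this case use $\rho(t)=1+M(t-1)$ and $\theta=0$ for $t\ge1$.

In either case we have a profile satisfying Lemma~\ref{profile} with $\rho(r)=s$ and $\theta(r)\ge W(r,s)$. Every $A\in\SO(n)$ with $\vartheta(A)\le W(r,s)$ equals $e^{\theta(r)J}$ for some admissible $J$. To send $u$ to $v$, take a plane rotation through $\angle(u,v)$. For the shell problem, take $(r,s)=(b,\nu b)$ and continue the map by $\nu A$, noting that $\nu=\rho(b)/b\in[m,M]$.
\end{proof}

When $(m,M)=(L^{-1},L)$, we have $\mu(r)=r$ and $W(r,r)=\gamma\log r$, as in Theorem~\ref{john}. When $M=1$, we have $W(r,r)=0$. Thus a nonexpansive map can turn a point relative to a fixed ball only by drawing it closer, and $W$ gives the exact tradeoff.

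\section{The least hidden offset}

Let $n=2d$ with $d$ odd, and write $u=(x,y)$ with observed coordinates $x\in\R^d$ and hidden coordinates $y\in\R^d$. As in \cite{medina2026}, put $Q(x,y)=x$, $H(x,y)=y$, and
\[
 h(x)=HG(x,0),\qquad f(x)=QG(0,h(x)).
\]
The model has depth $K$ if $G=F^K$. We call $\|h(0)\|$ the hidden offset. For $C\in\mathrm O(d)$, the swap
\begin{equation}\label{swap}
 R(x,y)=(C^\top y,Cx)
\end{equation}
is orthogonal and has determinant $(-1)^d=-1$.

Theorem~\ref{john} settles the design used in \cite[Theorem~4]{medina2026}. Let $G\in\B_L$ preserve orientation and be rigid on $\|u\|\le a$ and on $\|u\|\ge b$, with linear parts $A_0$ and $A_1$. Suppose $\|h(x)\|\ge b$ and $f(x)=x$ for $\|x\|\le a$. The two transfer blocks are contractions with product $I$, so they are orthogonal. Thus, for some $C$, the swap $R$ agrees with $A_0$ on the observed space and with $A_1$ on the hidden space. The matrix $R^{-1}A_1$ fixes the hidden space and has determinant $-1$, so it reverses an observed vector. Consequently $\vartheta(A_0^{-1}A_1)=\pi$. For $L=e^\eta$, this gives
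\[
 \log\frac ba\ge\frac\pi{2\sinh\eta},
\]
whatever $G$ does inside the shell. The construction of \cite{medina2026} attains equality when its cubic transition is replaced by a linear one.

For nonexpansive maps we can dispense with rigidity altogether. Given $0<m<1$, $a>0$, and $K\ge1$, let $\Lambda_K(m,a)$ be the infimum of $\|h(0)\|$ over orientation-preserving bi-Lipschitz homeomorphisms $F$ such that $G=F^K\in\B(m,1)$ and $f(x)=x$ whenever $\|x\|\le a$.

\begin{theorem}\label{offset}
For every odd $d$, there is $c_d>0$ such that
\[
 c_d\,a\exp\left(\frac{\pi\sqrt m}{2(1-m)}\right)
 \le\Lambda_K(m,a)\le
 80K\,a\exp\left(\frac{\pi\sqrt m}{2(1-m)}\right)
\]
for all $0<m<1$, $a>0$, and $K\ge1$.
\end{theorem}
\begin{proof}
Rescale so that $a=1$, and put $L=m^{-1/2}$. Then $\gamma=(1-m)/\sqrt m$, and the exponential is $e^{\pi/(2\gamma)}$.

For the lower bound, write $c=h(0)$. We begin with the equality argument of \cite[Theorem~5]{medina2026}. On the unit ball, $f$ is a composition of nonexpansive maps and preserves distances, so each stage preserves them. Hence there are $C\in\mathrm O(d)$ and $x_0,y_0\in\R^d$ with
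\begin{equation}\label{discs}
 G(x,0)=(x_0,c+Cx),\qquad G(0,c+Cx)=(x,y_0)\qquad\text{for }\|x\|\le1.
\end{equation}
Let $R$ be the corresponding swap \eqref{swap}. If $\|c\|<1$, then $G(x,0)-G(0,-y)=R(x,y)$ near zero. By injectivity, the homotopy
\[
 G(x,ty)-G(0,(t-1)y),\qquad0\le t\le1,
\]
does not vanish for $(x,y)\ne0$. On a small sphere it joins $R$, of degree $-1$, to $G-G(0)$, of degree $1$. This is impossible, so $\|c\|\ge1$. It therefore suffices to prove the lower bound for $\gamma$ below a constant depending on $d$. In particular, assume $L\le2$. Implied constants below depend only on $d$.

We use John's approximation theorem \cite{john1961} in the following form. If $T\in\B_L$, $T(0)=0$, and $t>0$, then some $A\in\mathrm O(n)$ satisfies
\begin{equation}\label{approx}
 \|T(w)-Aw\|=O(\gamma t)\qquad\text{for }\|w\|\le t.
\end{equation}
To verify it, take $t=1$. Polarization gives $\langle T(w),T(w')\rangle=\langle w,w'\rangle+O(\gamma)$ on the unit ball. With $e_j$ the coordinate vectors, the matrix with columns $T(e_j)$ is therefore within $O(\gamma)$ of an orthogonal matrix $A$, and $\langle T(w),Ae_j\rangle=\langle w,e_j\rangle+O(\gamma)$. If $T$ preserves orientation and $\gamma$ is small, the straight homotopy on the sphere gives $\det A=1$.

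Put $u_0=0$, $u_1=(0,c)$, and
\[
 G_i(w)=L\bigl(G(u_i+w)-G(u_i)\bigr),\qquad i=0,1.
\]
Both maps belong to $\B_L$. Let $A_i\in\SO(n)$ approximate $G_i$ as in \eqref{approx} with $t=2$. By \eqref{discs}, $A_0-R$ has norm $O(\gamma)$ on the observed space, and $A_1-R$ has norm $O(\gamma)$ on the hidden space. The orthogonal matrix $U=R^{-1}A_1$ has determinant $-1$, so $Uw=-w$ for a unit vector $w=(x,y)$. Now
\[
 \|y\|^2=\langle Uw,U(0,y)\rangle=-\|y\|^2+O(\gamma)\|y\|.
\]
Thus $\|y\|=O(\gamma)$ and $A_0w=Rw+O(\gamma)=-A_1w+O(\gamma)$. In other words,
\[
 \angle(A_0w,A_1w)\ge\pi-O(\gamma).
\]
Apply Theorem~\ref{monotone} to $A_i^{-1}G_i$. The set $\{\ell=1\}$ lies between the spheres of radii $1$ and $2$, so $\omega=O(\gamma)$ there. For $t=2\|c\|\ge2$, we have $1\le\ell(tw)\le t$. Consequently,
\[
 \angle\bigl(A_iw,G_i(tw)\bigr)\le\gamma\log t+O(\gamma),\qquad i=0,1.
\]
Using \eqref{approx} for $G_0$ on the ball of radius $2t$ gives
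\[
 G_1(tw)=G_0(u_1+tw)-G_0(u_1)=G_0(tw)+O(\gamma t).
\]
Both $G_0(tw)$ and $G_1(tw)$ have norm at least $t/2$, so the angle between them is $O(\gamma)$. The triangle inequality for angles yields
\[
 \pi\le2\gamma\log(2\|c\|)+O(\gamma),
\]
which proves the lower bound.

For the upper bound, first assume $m\ge1/4$, so that $L\le2$. Let $J(x,y)=(-y,x)$ and $b=(1+L)e^{\pi/(2\gamma)}$. Define a profile by
\[
 \rho(r)=\begin{cases}Lr,&r\le1,\\ L+(r-1)/L,&1\le r\le1+L,\\ r,&r\ge1+L,\end{cases}
 \qquad
 \theta(r)=\begin{cases}\pi/2,&r\le1+L,\\ \gamma\log(b/r),&1+L\le r\le b,\\ 0,&r\ge b.\end{cases}
\]
By Lemma~\ref{profile}, the radial maps $S_\pm$ with profiles $(\rho,\pm\theta)$ belong to $\B_L$. They equal $\pm LJ$ on the unit ball and the identity outside radius $b$. Choose $\|c\|=9Kb$ and put $u_1=(0,c)$. Let $D_0$ and $D_1$ be the disjoint closed balls of radius $b$ about $0$ and $u_1$. Define $T\in\B_L$ to be $S_+$ on $D_0$, the map $u\mapsto u_1+S_-(u-u_1)$ on $D_1$, and the identity elsewhere.

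Put $\nu=1/L$. Let $F_0$ be the homothety with ratio $\nu^{1/K}$ and center $u_1/(1-\nu)$, so that $F_0^K(u)=\nu u+u_1$. Set $F=F_0\circ T$. The points
\[
 F_0^j(0)=\frac{1-\nu^{j/K}}{1-\nu}\,u_1,\qquad0\le j\le2K-1,
\]
lie in order on a line, and the point with $j=K$ is $u_1$. Since $1-\nu\le K(1-\nu^{1/K})$, consecutive points are at distance at least $\nu^2\|c\|/K>2b$. Hence $F_0^j(D_0\cup D_1)$ is disjoint from $D_0\cup D_1$ for $1\le j\le K-1$. As $T$ preserves both balls, at most one of $u,F(u),\ldots,F^{K-1}(u)$ lies in their union.

It follows that $G=F^K$ has locally the form $F_0^{K-j}TF_0^j$. Thus $G\in\B(\nu/L,\nu L)=\B(m,1)$. On $D_0\cup D_1$ it equals $F_0^KT$. For $\|x\|\le1$,
\[
 G(x,0)=(0,c+x),\qquad G(0,c+x)=(x,(1+\nu)c).
\]
Reconstruction is exact, and $\|c\|\le27Ke^{\pi/(2\gamma)}$. For $m<1/4$, use the map constructed for $m=1/4$, whose offset is at most $27Ke^{\pi/3}<80K$.
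\end{proof}

The exponential in Theorem~\ref{offset} is about $21$ at $m=0.6$ and about $3\times10^6$ at $m=0.9$. For even $d$, the swap preserves orientation and no offset is needed. As in \cite{medina2026}, the stretching bounds are imposed on $G$ rather than on $F$. Theorems~\ref{john} and~\ref{region} are exact and independent of the dimension. In Theorem~\ref{offset} the exponent is exact, but we have not determined the best dependence of the prefactor on $d$ and $K$.

\end{document}
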